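\documentclass[aps,reprint,prx,superscriptaddress,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Dd}{\mathcal{D}_{\diamond}}
\newcommand{\Ci}{C_{\mathrm{in}}}
\newcommand{\Co}{C_{\mathrm{out}}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Efficiently learning fermionic unitaries in an unknown qubit encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fermionic circuits with few non-Gaussian gates can be learned efficiently on qubits when the learner is told which Pauli strings represent the Majorana operators. We ask whether this information is needed. Withholding it places the circuit between two unknown Clifford unitaries, which can add polynomially many non-Gaussian gates. We give a polynomial-time algorithm that learns every Clifford--Gaussian--Clifford product in diamond distance. It uses only forward queries, needs no gap or genericity assumption, and returns a product of the same form. The algorithm locates the hidden fermions through their Majorana weight, which is a conserved cubic function, modulo 8, of Bell measurement outcomes. We also learn circuits with a constant number of non-Gaussian gates between unknown Clifford unitaries, under a connectivity promise that holds for almost all such circuits.
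\end{abstract}
\maketitle

\section{INTRODUCTION}

An unknown unitary can be reconstructed in polynomial time only if it has structure that the learner can use. Two basic examples are Clifford unitaries \cite{Low} and fermionic Gaussian unitaries, also called matchgate circuits \cite{ODMZ,CS,CZ}. Following work on states \cite{MH}, Austin, Morales, and Gorshkov \cite{AMG} extended the second example to circuits with a constant number $t$ of non-Gaussian gates. Independently, Iyer \cite{Iyer} obtained a running time of $\poly(n,2^t)$.

On qubits, these algorithms assume the Jordan--Wigner encoding. They begin by measuring the overlaps of evolved Majorana operators with the original ones, so they must know which Pauli strings to measure. There are $2^{\Theta(n^2)}$ ways to encode $n$ modes by Pauli strings on $n$ qubits, including that of Bravyi and Kitaev \cite{BK}, and any two differ by a Clifford unitary. In the wrong encoding, all the measured overlaps can vanish.

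We therefore ask whether a fermionic circuit can be learned when its input and output encodings are both unknown. A second observation of Ref.~\cite{AMG} leads to the same question. That paper exhibits a circuit outside every level of the matchgate hierarchy, and this circuit is a Gaussian rotation between two Clifford gates. Their algorithm learns it because the two Clifford gates are small. It is natural to wonder whether their size matters.

We show that it does not: every Gaussian unitary between two arbitrary unknown Clifford unitaries is efficiently learnable. We then replace the Gaussian unitary by a circuit with a constant number of non-Gaussian gates, at the price of a connectivity promise.

Hybrids of Clifford and matchgate circuits have been studied for classical simulation \cite{JM,PNW}. For learning, Grewal and Liang \cite{GL25} use forward and inverse queries to treat unitaries under which a \emph{known} generating set of Pauli strings stays sparse. This covers the case where one of our two encodings is known. Unknown Clifford unitaries on both sides have been handled when the middle layer is a layer of $T$ gates \cite{LC} or a tensor product of small blocks \cite{AJEB}. The works closest to ours are those of Aguilar, Jerbi, Eisert, and Bittel \cite{AJEB} and of Haug \cite{Haug}. They uncover a hidden tensor product from the quadratic equations obeyed by Bell samples, and we share their strategy of fitting polynomial equations to such samples. A generic Gaussian unitary, however, has no tensor factors, and its encoding is not visible in the quadratic part of its conservation law. We use the cubic part.

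Section~\ref{sec:review} reviews encodings and Bell sampling, and Sec.~\ref{sec:result} states our theorems. Section~\ref{sec:methods} gives the algorithms and the lemmas behind them. Section~\ref{sec:hier} relates our class to the matchgate hierarchy. The remaining proofs are in the Appendices.

\section{REVIEW: Fermionic encodings and Bell sampling}\label{sec:review}

Let $N=2n$. We write $\tau=2^{-n}\operatorname{tr}$, $\|X\|_2^2=\tau(X^\dagger X)$, and $\|X\|$ for the spectral norm. The distance $\Dd$ is half the diamond norm of the difference of two channels.

Each \emph{label} $p\in\F^N$ names a tensor product $\sigma_p$ of $I,X,Y,Z$. The symplectic form is defined by $\sigma_p\sigma_q=(-1)^{[p,q]}\sigma_q\sigma_p$. We have $\sigma_p^T=(-1)^{\nu(p)}\sigma_p$, where $\nu(p)$ counts the factors $Y$ modulo 2. By Witt's theorem, two linearly independent lists of labels with the same commutation relations are related by a Clifford unitary. A circuit for it can be computed in polynomial time \cite{AG04}.

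An \emph{encoding} $\alpha=(\alpha_1,\dots,\alpha_N)$ is a list of pairwise anticommuting Hermitian Pauli strings. Their labels $a_1,\dots,a_N$ form a basis of $\F^N$. Thus $\alpha_j=C_\alpha\gamma_jC_\alpha^\dagger$, where $\gamma$ is the Jordan--Wigner encoding and $C_\alpha$ is Clifford. If $p=\sum_jp_ja_j$, the number of nonzero $p_j$ is the \emph{$\alpha$-weight} of $p$. We write $\gamma_S$ for the ordered product of the $\gamma_j$ with $j\in S$.

For $O\in\mathrm O(N)$, the Gaussian unitary $G_O$ is defined up to a phase by $G_O\gamma_jG_O^\dagger=\sum_kO_{kj}\gamma_k$. It obeys \cite{ODMZ}
\begin{align}
\Dd(G_O,G_{O'})\le n\|O-O'\|. \label{eq:lip}
\end{align}
Indeed, if $\|O-O'\|<2$, then $O^TO'$ is a product of $n$ plane rotations by angles at most $\frac\pi2\|O-O'\|$. A rotation by $\phi$ lifts to a unitary within $|\phi|/2$ of the identity.

Let $|\Phi\rangle=2^{-n/2}\sum_z|z,z\rangle$, and let $|x\rangle=(\sigma_x\otimes I)|\Phi\rangle$ be the Bell basis. It satisfies
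\begin{align}
(\sigma_p\otimes\sigma_p)|x\rangle=\chi_p(x)|x\rangle,\quad
\chi_p(x)=(-1)^{\nu(p)+[p,x]}.
\end{align}
In a \emph{Bell experiment} with input $x$, we apply $U\otimes U$ to $|x\rangle$ and measure in the Bell basis. This costs two forward queries. The outcome $y$ has probability $|\mc A_{yx}|^2$, where $\mc A$ is the unitary matrix
\begin{align}
\mc A_{yx}=\tau(\sigma_yU\sigma_xU^T).
\end{align}

An encoding gives affine coordinates to the Bell basis. Its \emph{origin} is the unique label $a_0$ with $[a_0,a_j]=\nu(a_j)$ for all $j\in[N]$. Equivalently, $\sigma_{a_0}\alpha_j\sigma_{a_0}=\overline{\alpha_j}$. Define $S=S(x)\subseteq[N]$ by
\begin{align}
x=a_0+\sum_{j\in S}a_j,\quad\text{so that}\quad
\chi_{a_j}(x)=(-1)^{|S|+S_j}. \label{eq:coords}
\end{align}
Here $S_j$ is the indicator of $j\in S$. For a second encoding $\beta$, we write $b_k$, $b_0$, and $T(y)$ for the corresponding objects.

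\section{RESULT}\label{sec:result}

We are given black-box access to
\begin{align}
U=\Co U_t\Ci,\qquad U_t=G_tK_t\cdots G_1K_1G_0. \label{eq:promise}
\end{align}
The circuit $U_t$ is as in Ref.~\cite{AMG}. Each $G_i$ is Gaussian, and each $K_i$ is generated by a Majorana string of even weight at most $\kappa$. The unitaries $\Ci$ and $\Co$ are arbitrary Cliffords. All factors are unknown, and we cannot query $U^\dagger$, $U^T$, or controlled-$U$. The hidden encodings are
\begin{align}
\alpha_j=\Ci^\dagger\gamma_j\Ci,\qquad \beta_k=\Co\gamma_k\Co^\dagger .
\end{align}
Our first result treats $t=0$ with no further assumption. Throughout, $0<\epsilon,\delta<1/2$.

\begin{theorem}\label{thm:gauss}\normalfont
Let $U=\Co G_O\Ci$. There is an algorithm that makes $O(n^{12}\epsilon^{-4}(n^3+\log\delta^{-1}))$ queries to $U$ and runs in time $\poly(n,\epsilon^{-1},\log\delta^{-1})$. With probability at least $1-\delta$, it outputs Clifford circuits $C,C'$ and a matrix $\hat O\in\mathrm O(N)$ with $\Dd(U,C'G_{\hat O}C)\le\epsilon$.
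\end{theorem}

We have not optimized the exponents. The class contains all Clifford unitaries, all Gaussian unitaries, and all circuits of $T$-depth one.

For $t>0$, we use the single-particle matrix of Ref.~\cite{AMG},
\begin{align}
c^{(1)}_{jk}=\tau(U_t^\dagger\gamma_kU_t\gamma_j)=\tau(\beta_kU\alpha_jU^\dagger).
\end{align}
Join two indices $k\ne l$ if some $j$ has $|c^{(1)}_{jk}|\ge\lambda$ and $|c^{(1)}_{jl}|\ge\lambda$. We call $U_t$ \emph{$\lambda$-connected} if the resulting graph on $[N]$ is connected.

\begin{theorem}\label{thm:doped}\normalfont
Fix $\kappa$ and $t$. Let $U$ have the form in Eq.~(\ref{eq:promise}), where $U_t$ is $\lambda$-connected for a given $\lambda>0$. There is an algorithm whose query count and running time are $\poly(n,\lambda^{-1},\epsilon^{-1},\log\delta^{-1})$. With probability at least $1-\delta$, it outputs a circuit with $n$ ancilla qubits whose channel is within distance $\epsilon$ of $U$ in $\Dd$.
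\end{theorem}

The promise allows $c^{(1)}$ to be sparse, for example banded. It also holds for almost every last layer $G_t$, whatever the other gates are, as long as $N>\kappa t$. To see this, recall that $c^{(1)}$ has at least $N-\kappa t$ singular values equal to 1 \cite{AMG}. Some row therefore has norm at least $N^{-1/2}$. A Haar-random $G_t$ makes the direction of this row uniform. With probability $1-O(1/N)$, all its entries then exceed $\lambda=N^{-3}$ in modulus.

Theorem~\ref{thm:doped} has three limitations. We have not removed the promise, the output does not have the form in Eq.~(\ref{eq:promise}), and our bound on the degree of the polynomial is doubly exponential in $\kappa t$.

\section{METHODS}\label{sec:methods}

We first state three lemmas shared by the two algorithms (see Appendix~\ref{app:A} for the proofs). The first is an additive version of the weight bound of Ref.~\cite{AMG}. Its analogue for states in a known encoding goes back to Bravyi \cite{Bravyi} and was developed for Bell sampling by Tarabunga \cite{Tarabunga}. Set $s=\kappa t$.

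\begin{lemma}[Weights of Bell outcomes]\label{lem:weight}\normalfont
If $\mc A_{yx}\neq0$, then $\big||T(y)|-|S(x)|\big|\le s$. If $t=0$ and $|T(y)|=|S(x)|$, then $|\mc A_{yx}|=|\det O_{T(y),S(x)}|$.
\end{lemma}

The second lemma will show that, when the circuit mixes two Majorana operators, exchanging them cannot be detected reliably in a Bell experiment.

\begin{lemma}[Overlaps of Bell distributions]\label{lem:overlap}\normalfont
For Hermitian $Q=\sum_rc_r\sigma_r$ and a label $p$, define
\begin{align}
\psi_{Q,p}(x)=\sum_r\omega_{r}\,c_rc_{r+p}\,\chi_r(x),
\end{align}
where the phase $\omega_r$ is given by $\sigma_{r+p}\sigma_r=\omega_r\sigma_p$.
If $Q=U^\dagger\sigma_qU$, then
\begin{align}
|\psi_{Q,p}(x)|&\le\sum_y|\mc A_{yx}||\mc A_{y,x+p}|, \label{eq:ovin}\\
\mathbb E[\chi_q(y)\mid x]&=\sum_rc_r^2\chi_r(x). \label{eq:mean}
\end{align}
If $Q=U\sigma_qU^\dagger$, then
\begin{align}
|\psi_{Q,p}(y)|\le\sum_x|\mc A_{yx}||\mc A_{y+p,x}|. \label{eq:ovout}
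\end{align}
\end{lemma}

Both algorithms turn their data into polynomial equations for a label $p$. Let $\mc P_d$ be the space of functions $\F^N\to\F$ of degree at most $d$. We solve the equations by the eigenvalue method of Ref.~\cite{AS}.

\begin{lemma}[Listing short strings]\label{lem:list}\normalfont
Suppose we are given a basis of a subspace $J\subseteq\mc P_{d+1}$. Suppose that, for some unknown linear coordinates $p_1,\dots,p_N$, it contains $p_A=\prod_{j\in A}p_j$ for every set $A$ of size $d+1$. Then every common zero of $J$ has weight at most $d$ in these coordinates, and all common zeros can be listed in time $N^{O(d+1)}$.
\end{lemma}

\subsection{Algorithm \ref{alg:one}}

Let $t=0$. By Lemma~\ref{lem:weight}, the function $f_\alpha(x)=|S(x)|$ is conserved. Modulo 4, it says little about $\alpha$: its lowest bit is affine, and its next bit differs from the known function $\nu$ by an affine function. We work modulo 8.

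Let $\mc C$ be the additive group of functions $\F^N\to\mathbb Z_8$ generated by the affine Boolean functions, whose values are read as the integers 0 and 1. Its members are the nonclassical cubic polynomials \cite{TZ}, familiar as the phases of CNOT+$T$ circuits \cite{HC}. In terms of the bits $x^{(i)}$ of the label, they are exactly the functions
\begin{align}
f(x)={}&e+\sum_ie_ix^{(i)}+2\sum_{i<j}e_{ij}x^{(i)}x^{(j)}\notag\\
&+4\sum_{i<j<k}e_{ijk}x^{(i)}x^{(j)}x^{(k)} \label{eq:cubic}
\end{align}
with integer coefficients. Writing $D_pf(x)=f(x+p)-f(x)$, we have
\begin{align}
D_pD_qD_rf=4\,\Theta_f(p,q,r), \label{eq:theta}
\end{align}
where $\Theta_f$ is a trilinear form over $\F$ that is additive in $f$. For the weight, in the hidden coordinates,
\begin{align}
\Theta_{f_\alpha}(p,q,r)=\sum_jp_jq_jr_j. \label{eq:diag}
\end{align}
These facts are checked in Appendix~\ref{app:B}.

Given Bell experiments $(x_i,y_i)$, linear algebra modulo 8 yields generators of the group
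\begin{align}
\mc H=\{f\in\mc C:\ \exists g\in\mc C\ \forall i,\ f(x_i)=g(y_i)\}.
\end{align}
This group contains $f_\alpha$, but it can be much larger. The matrix $O$ may have entries at all scales, and the data cannot separate exact conservation laws from nearly exact ones. We therefore do not try to single out $f_\alpha$. Instead, we impose a condition on every member of $\mc H$. Let $\mc L$ be the set of labels $p\ne0$ such that
\begin{align}
\operatorname{rank}\Theta_f(p,\cdot,\cdot)\le2\quad\text{and}\quad\Theta_f(p,p,p)=0 \label{eq:rank}
\end{align}
for all $f\in\mc H$. The member $f_\alpha$ rejects everything except Majorana bilinears, and no member rejects a bilinear that matters. To state this precisely, call $\{j,k\}$ a \emph{strong pair} if $j\neq k$ and some $l$ has $|O_{lj}|\ge\lambda$ and $|O_{lk}|\ge\lambda$.

\begin{lemma}[Finding the bilinears]\label{lem:edges}\normalfont
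The set $\mc L$ can be computed in polynomial time, and all its members have $\alpha$-weight 2. After $O(\lambda^{-4}(N^3+\log\delta^{-1}))$ experiments with uniform inputs, it contains $a_j+a_k$ for every strong pair, with probability at least $1-\delta/2$.
\end{lemma}

These bilinears need not determine $\alpha$. They do, however, lead to an encoding that serves equally well.

\begin{lemma}[Completing the encoding]\label{lem:complete}\normalfont
Let $\lambda<1/N$. Suppose we are given a set of labels of $\alpha$-weight 2 that contains $a_j+a_k$ for every strong pair. We can then compute, in polynomial time, an encoding $\alpha'$ with the following property. There are a unitary $\tilde U$, an encoding $\beta'$, and $O'\in\mathrm O(N)$ such that
\begin{align}
\tilde U\alpha'_j\tilde U^\dagger=\sum_kO'_{kj}\beta'_k,\qquad \Dd(U,\tilde U)\le N^2\lambda .
\end{align}
\end{lemma}

Once $\alpha'$ is known, we can prepare Bell states of weight zero and one. Their images reveal $\beta'$, and it remains to measure $O'$. Appendix~\ref{app:B} proves both lemmas and Theorem~\ref{thm:gauss}.

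\begin{algorithm}[t]
\caption{Learning a Gaussian unitary in unknown encodings.}\label{alg:one}
\KwIn{Access to $U$, accuracy $\epsilon$, failure probability $\delta$.}
\KwOut{A Clifford--Gaussian--Clifford circuit.}
Set $\lambda=\epsilon/(8N^3)$. Run Bell experiments on uniform inputs, and compute $\mc H$ and $\mc L$ (Lemma~\ref{lem:edges})\;
Compute $\alpha'$ (Lemma~\ref{lem:complete}) and its origin $a'_0$\;
Let $b'_0$ be the most frequent outcome on input $a'_0$\;
Use inputs $a'_0+a'_j$ with $j\in[N]$ uniform. Add $b'_0$ to each outcome of frequency at least $1/(2N)$ to obtain the labels of $\beta'$\;
Estimate the matrix with $(k,j)$ entry $\tau(\beta'_kU\alpha'_jU^\dagger)$, and let $\hat O$ be its orthogonal polar factor\;
\Return $C_{\beta'}G_{\hat O}C_{\alpha'}^\dagger$.
\end{algorithm}

\subsection{Algorithm \ref{alg:two}}

For $t>0$, the weight is no longer conserved. Still, two outcomes $y,y'$ for the same input differ in weight by at most $2s$. As in the Arora--Ge algorithm for bounded noise \cite{AroraGe}, this gives an exact equation $h(y,y')=0$ of constant degree. We again fit all equations of that degree, and we find a condition on $p$ that is safe to impose for each of them.

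\begin{lemma}[Finding short strings in a doped circuit]\label{lem:short}\normalfont
There is a constant $w=w(s)$ for which the following holds. In time $\poly(n,\lambda^{-1},\log\delta^{-1})$, we can compute a set $\mc L$ of labels of $\beta$-weight at most $w$. With probability at least $1-\delta/2$, it contains $b_k+b_l$ whenever $k\neq l$ and some $j$ has $|c^{(1)}_{jk}|,|c^{(1)}_{jl}|\ge\lambda$.
\end{lemma}

This lemma does not use connectivity. With connectivity, $\mc L$ spans all labels of even weight. Each member of $\mc L$ evolves into polynomially many Pauli strings, which we locate using Eq.~(\ref{eq:mean}). A majority vote supplies the one missing generator.

\begin{lemma}[Learning the evolved generators]\label{lem:gens}\normalfont
Suppose $U_t$ is $\lambda$-connected and $\mc L$ is as in Lemma~\ref{lem:short}. In time $\poly(n,\zeta^{-1},\log\delta^{-1})$ and with probability at least $1-\delta/2$, we can find a basis $q_1,\dots,q_N$ of $\F^N$ and real combinations $\hat Q_i$ of $\poly(n)$ Pauli strings with $\|\hat Q_i-U^\dagger\sigma_{q_i}U\|\le\zeta$.
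\end{lemma}

The sewing construction of Refs.~\cite{Huang,GL25} turns these operators into a circuit for $U\otimes U^\dagger$. Appendix~\ref{app:C} proves both lemmas and Theorem~\ref{thm:doped}.

\begin{algorithm}[t]
\caption{Learning a connected doped circuit in unknown encodings.}\label{alg:two}
\KwIn{Access to $U$, and the parameters $s,\lambda,\epsilon,\delta$.}
\KwOut{A circuit approximating $U\otimes U^\dagger$.}
Run two Bell experiments on each of polynomially many uniform inputs, and compute $\mc L$ (Lemma~\ref{lem:short})\;
Find the labels $q_i$ and the operators $\hat Q_i$ (Lemma~\ref{lem:gens})\;
\Return the circuit obtained from Eq.~(\ref{eq:sew}).
\end{algorithm}

\section{Matchgate Hierarchy}\label{sec:hier}

We follow the convention of Refs.~\cite{CS,AMG}. The level $\mc M_2$ consists of the Gaussian unitaries, and $V\in\mc M_{k+1}$ if $V\gamma_jV^\dagger\in\mc M_k$ for all $j$. The class in Theorem~\ref{thm:gauss} has a simple description in these terms.

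\begin{lemma}[Quotients of third-level gates]\normalfont
The level $\mc M_3$ consists of the products $GC$ with $G$ Gaussian and $C$ Clifford. Hence the unitaries in Theorem~\ref{thm:gauss} are exactly the products $V^\dagger W$ with $V,W\in\mc M_3$.
\end{lemma}
\begin{proof}
Up to phases, Pauli strings are the Gaussian unitaries with diagonal matrices. This gives $GC\in\mc M_3$. Conversely, let $V\in\mc M_3$. The Gaussian unitaries $V\gamma_jV^\dagger$ anticommute and square to $I$, so their orthogonal matrices are commuting involutions. A single orthogonal matrix $O$ diagonalizes all of them. Each $G_O^\dagger V\gamma_jV^\dagger G_O$ is then a Pauli string, so $G_O^\dagger V$ is Clifford.
\end{proof}

Reference~\cite{AMG} shows that $K\exp(\pi\gamma_1\gamma_5/3)K$ lies in no level of the hierarchy, where $K=\exp(i\pi\gamma_1\gamma_2\gamma_3\gamma_4/4)$ is Clifford. A quotient of two third-level gates can thus leave the hierarchy, but by Theorem~\ref{thm:gauss} it is always efficiently learnable.

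\section{CONCLUSION}

Clifford unitaries cannot hide free-fermion dynamics from a polynomial-time learner, even when they act on both sides. The same is true for connected circuits with a constant number of non-Gaussian gates. The main question left open is whether Theorem~\ref{thm:doped} holds without connectivity, and whether its running time can be reduced to $\poly(n,2^t)$. It would also be useful to treat encodings with more qubits than modes. Finally, our proofs use the freedom to choose the input, so they do not settle the corresponding problem for copies of a Clifford-transformed Gaussian state.

\appendix

\section{Technical lemmas for Bell sampling and polynomial systems}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Let $\theta$ be the antilinear automorphism of the operator algebra that fixes every $\gamma_j$. It conjugates coefficients in the basis $\gamma_S$ and commutes with taking adjoints. Put $U'=\sigma_{b_0}\overline U\sigma_{a_0}$. By the definition of the origins,
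\begin{align}
U'\alpha_jU'^\dagger=\sigma_{b_0}\overline{U\alpha_jU^\dagger}\,\sigma_{b_0}.
\end{align}
The right-hand side is $U\alpha_jU^\dagger$ with its coefficients in the basis $\beta_T$ conjugated. The unitary $\Co\theta(U_t)\Ci$ acts on $\alpha_j$ in the same way, so it equals $U'$ up to a phase. Since $U^T=\sigma_{a_0}U'^\dagger\sigma_{b_0}$, we obtain
\begin{align}
|\mc A_{yx}|=\big|\tau\big(\gamma_{T(y)}^\dagger\,U_t\,\gamma_{S(x)}\,\theta(U_t)^\dagger\big)\big|.
\end{align}
For a Gaussian factor, $\theta(G_O)$ equals $G_O$ up to a phase because $O$ is real. Moreover,
$G_O\gamma_SG_O^\dagger=\sum_{|T|=|S|}\det(O_{T,S})\gamma_T$.
The operators $K_i$ and $\theta(K_i)$ involve the same set of at most $\kappa$ Majorana operators. So $X\mapsto K_iX\theta(K_i)^\dagger$ changes weights by at most $\kappa$. Composing these maps proves the lemma.
\end{proof}

The same argument shows that conjugation by $U_t$ or $U_t^\dagger$ changes weights by an even number of modulus at most $s$.

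\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Only the terms $\sigma_{r+p}\otimes\sigma_r$ of $Q\otimes Q$ take $|x\rangle$ to a multiple of $|x+p\rangle$. Each equals $\omega_r(\sigma_p\otimes I)(\sigma_r\otimes\sigma_r)$. Hence $\langle x+p|Q\otimes Q|x\rangle$ equals $\psi_{Q,p}(x)$ up to a phase, and this phase is 1 when $p=0$.

If $Q=U^\dagger\sigma_qU$, the same matrix element is
$\sum_y\overline{\mc A_{y,x+p}}\,\chi_q(y)\,\mc A_{yx}$.
This gives Eqs.~(\ref{eq:ovin}) and (\ref{eq:mean}). Replacing $U$ by $U^\dagger$ gives Eq.~(\ref{eq:ovout}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
The weight bound is immediate. Degree does not depend on the coordinates, so $J+\mc P_d=\mc P_{d+1}$. Compute a linear map $\rho:\mc P_{d+1}\to\mc P_d$ with $F-\rho(F)\in J$ for all $F$. For each bit $p^{(i)}$ of the label, define an operator on $\mc P_d$ by $M_iF=\rho(p^{(i)}F)$. For $u\in\F^k$, let
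\begin{align}
V_u=\{\phi\in\mc P_d^*:\ \phi\circ M_i=u_i\phi\text{ for all }i\le k\}.
\end{align}
The spaces $V_{u0}$ and $V_{u1}$ lie in $V_u$ and intersect trivially. Thus at most $\dim\mc P_d$ strings $u$ of each length have $V_u\ne0$, and we can list them by extending one bit at a time. If $p$ is a common zero of $J$, evaluation at $p$ is a nonzero element of $V_u$ for every prefix $u$ of $p$. It therefore suffices to test the surviving strings of length $N$ against $J$.
\end{proof}

We will use three standard facts.

(F1) A nonzero multilinear polynomial of degree at most $d$ on the Boolean cube, with coefficients in $\F$ or $\mathbb Z_8$, is nonzero on at least a fraction $2^{-d}$ of the points. To see this, fix the variables outside a monomial of highest degree. Every such restriction is nonzero.

(F2) Suppose a map from the Boolean cube to an $\F$-vector space has degree at most $d$. By M\"obius inversion, its values at points of Hamming weight at most $d$ span all its values.

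(F3) Consider $H$ candidate equations and $\lceil\eta^{-1}\ln(2H/\delta)\rceil$ independent samples. By the union bound, with probability at least $1-\delta/2$, every candidate that holds on all the samples fails on a fresh sample with probability at most $\eta$.

\section{Details of Algorithm \ref{alg:one}}\label{app:B}

We first verify the properties of $\mc C$. For bits $z_i$, the identity
\begin{align}
z_1\oplus\cdots\oplus z_m=\sum_{\emptyset\neq A\subseteq[m]}(-2)^{|A|-1}\prod_{i\in A}z_i
\end{align}
holds over the integers. It puts every generator of $\mc C$ in the form (\ref{eq:cubic}), and its cases $m\le3$ give the converse. In particular, $\log|\mc C|=O(N^3)$. By definition, $\mc C$ is invariant under affine substitutions.

Let $\ell$ be an affine Boolean function with linear part $\ell_0$. Then $D_p\ell=\ell_0(p)(-1)^\ell$ and $D_p(-1)^\ell=-2\ell_0(p)(-1)^\ell$. Therefore
\begin{align}
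D_pD_qD_r\ell\equiv4\,\ell_0(p)\ell_0(q)\ell_0(r)\pmod 8 .
\end{align}
This proves Eq.~(\ref{eq:theta}). Summing over $\ell=S_1,\dots,S_N$ proves Eq.~(\ref{eq:diag}).

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
\emph{Only bilinears are accepted.} Lemma~\ref{lem:weight} gives $f_\alpha\in\mc H$. In the hidden basis, $\Theta_{f_\alpha}(p,\cdot,\cdot)$ is the matrix $\operatorname{diag}(p_1,\dots,p_N)$. Its rank is the weight of $p$, and $\Theta_{f_\alpha}(p,p,p)$ is the parity of that weight. So Eq.~(\ref{eq:rank}) forces a nonzero $p$ to have weight 2.

\emph{Computation.} Let $J\subseteq\mc P_3$ be the span, over all $f\in\mc H$, of $\Theta_f(p,p,p)$ and the $3\times3$ minors of $\Theta_f(p,\cdot,\cdot)$. Its common zeros form $\mc L\cup\{0\}$. If $f_1,f_2,\dots$ generate $\mc H$, each $\Theta_f$ is $\sum_iz_i\Theta_{f_i}$ with $z_i\in\F$. The polynomials spanning $J$ have degree at most 3 in $z$, so (F2) gives a basis of $J$ in polynomial time. By the Cauchy--Binet formula, the span of the minors is the same in every basis. Thus $J$ contains the minors $p_jp_kp_l$ of $\operatorname{diag}(p_1,\dots,p_N)$, and Lemma~\ref{lem:list} applies with $d=2$.

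\emph{Strong pairs are accepted.} Apply (F3) to all pairs $(f,g)\in\mc C^2$, with $\eta=\lambda^4/9$. Fix $f\in\mc H$ with a partner $g$, and put $e(x)=\Pr[g(y)\ne f(x)\mid x]$. Then $\mathbb E_x e(x)\le\eta$.

Let $\{j,k\}$ be a strong pair with witness $l$, and let $p=a_j+a_k$. We use Eq.~(\ref{eq:ovin}) with $Q=U^\dagger\beta_lU=\sum_iO_{li}\alpha_i$. Only $r=a_j$ and $r=a_k$ contribute to $\psi_{Q,p}$. Their phases $\omega_r$ are opposite because $\alpha_j$ and $\alpha_k$ anticommute. If $S_j(x)\ne S_k(x)$, their signs $\chi_r(x)$ are opposite too, by Eq.~(\ref{eq:coords}). For every such $x$,
\begin{align}
\sum_y|\mc A_{yx}||\mc A_{y,x+p}|\ge2|O_{lj}O_{lk}|\ge2\lambda^2. \label{eq:big}
\end{align}

Let $\pi$ be the affine map that exchanges the coordinates $S_j$ and $S_k$. Suppose $f(\pi x)\ne f(x)$. Then $S_j(x)\ne S_k(x)$ and $\pi x=x+p$. Each $g(y)$ differs from at least one of $f(x)$ and $f(\pi x)$. By the Cauchy--Schwarz inequality, the left-hand side of Eq.~(\ref{eq:big}) is at most $\sqrt{e(x)}+\sqrt{e(\pi x)}$. Hence $e(x)+e(\pi x)\ge2\lambda^4$.

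If $f\circ\pi-f\in\mc C$ were nonzero, (F1) would make this true for at least $1/8$ of all $x$. Averaging would give $\eta\ge\lambda^4/8$, a contradiction. So $f\circ\pi=f$.

It follows that $D_pf$ vanishes on the affine hyperplane $S_j\ne S_k$. Thus $\Theta_f(p,q,r)=0$ whenever $q$ and $r$ lie in the parallel linear hyperplane. A bilinear form whose restriction to a hyperplane vanishes has rank at most 2. Since $p$ itself lies in this hyperplane, we also have $\Theta_f(p,p,p)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Regard the given labels as the edges of a hidden graph on $[N]$, as in Ref.~\cite{CF}. Two edges anticommute exactly when they share one vertex, and their sum is then the third side of a triangle. Add such sums until nothing changes. There are fewer than $N^2$ edges, so this takes polynomial time. Every component of the hidden graph is now a clique, and we recognize its edge set as a component of the anticommutation graph.

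We next choose a spanning star in each clique. If the clique has one edge, take it. Otherwise, take two anticommuting edges $p,q$, together with all edges other than $p+q$ that anticommute with both. These are precisely the edges through the common vertex of $p$ and $q$.

The stars form a forest, so their labels are linearly independent. They have the same commutation relations as the Jordan--Wigner bilinears along any forest of the same shape. Compute a Clifford $C$ that takes the labels of those bilinears to the labels of our stars, and set $\alpha'_j=C\gamma_jC^\dagger$. Each clique edge is a star edge or the sum of two edges of one star, so it has $\alpha'$-weight 2. Consequently, $\exp(\phi\,\alpha_j\alpha_k)$ is Gaussian in the encoding $\alpha'$ whenever $j\neq k$ lie in one clique.

It remains to construct $\tilde U$. Form the bipartite graph that joins row $l$ to column $j$ when $|O_{lj}|\ge\lambda$. Let $O_1$ be obtained from $O$ by deleting all entries between different components. Then $\|O-O_1\|\le N\lambda<1$, so $O_1$ is invertible and its blocks are square. Its orthogonal polar factor $\tilde O$ has the same block pattern and satisfies $\|O-\tilde O\|\le2N\lambda$. By Eq.~(\ref{eq:lip}), $\tilde U=\Co G_{\tilde O}\Ci$ is within $N^2\lambda$ of $U$.

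Write $\tilde O=PR$, where $P$ is a signed permutation and $R$ acts by a rotation on the columns of each block. Up to a phase,
\begin{align}
\tilde U=(\Co G_P\Ci)(\Ci^\dagger G_R\Ci).
\end{align}
The columns of a block are linked by strong pairs, so they lie in one clique unless there is only one of them. The second factor is therefore Gaussian in $\alpha'$. The first factor is Clifford, and we let $\beta'$ be the image of $\alpha'$ under it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Suppose that the event in Lemma~\ref{lem:edges} holds. Apply Lemma~\ref{lem:weight} to $\tilde U$ with the encodings $\alpha',\beta'$. The input $a'_0$ gives the outcome $b'_0$ with certainty. The input $a'_0+a'_j$ gives $b'_0+b'_k$ with probability $(O'_{kj})^2$, so a uniform $j$ gives a uniform $k$.

Replacing $\tilde U$ by $U$ changes each distribution by at most $2N^2\lambda\le1/(4N)$ in total variation. Thus $O(N^2\log(N/\delta))$ experiments suffice for steps 3 and 4 to find the labels of $\beta'$, with failure probability at most $\delta/4$. We choose their order and signs arbitrarily and absorb the choice into $O'$.

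Let $c_{kj}=\tau(\beta'_kU\alpha'_jU^\dagger)$. This is the expectation of $\beta'_k\otimes(\alpha'_j)^T$ in the state $(U\otimes I)|\Phi\rangle$. A real unit combination of Majorana operators has norm one, so $\|c-O'\|\le2\Dd(U,\tilde U)\le2N^2\lambda$. Estimate each entry to accuracy $N\lambda$, with total failure probability $\delta/4$. This takes $O(\lambda^{-2}\log(N/\delta))$ queries.

The estimated matrix is within $3N^2\lambda$ of $O'$, so $\|\hat O-O'\|\le6N^2\lambda$. By Eq.~(\ref{eq:lip}), the output is within $N^2\lambda+3N^3\lambda\le\epsilon$ of $U$. Step 1 dominates the query count.
\end{proof}

\section{Details of Algorithm \ref{alg:two}}\label{app:C}

All constants here depend only on $s$. Let $L$ be the least power of two with
\begin{align}
L>2^{s+3}(2s+1).
\end{align}
Choose $w\ge2$ so that a sum of $w+1$ independent fair bits falls in each residue class modulo $L/2$ with probability at most $4/L$. Such sums become equidistributed, and $w=O(L^2)$ suffices.

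\begin{proof}[Proof of Lemma~\ref{lem:short}]
\emph{The equations.} For each of many uniform inputs, draw two independent outcomes $y,y'$. Let $\mc I$ be the space of Boolean polynomials $F(y,y')$ of degree at most $L$ that vanish on all these pairs. By (F3), $\poly(n,\eta^{-1},\log\delta^{-1})$ samples ensure, with probability at least $1-\delta/2$, that
\begin{align}
\Pr[F(y,y')=1]\le\eta\quad\text{for all }F\in\mc I. \label{eq:occam}
\end{align}
We fix $\eta$ at the end of the proof.

Let $h(y,y')$ be 0 if $|T(y)|-|T(y')|$ is congruent modulo $L$ to an integer in $[-2s,2s]$, and 1 otherwise. The number $|T(y)|+N-|T(y')|$ is a sum of $2N$ affine Boolean functions. By Lucas's theorem, its binary digit of value $2^i$ has degree at most $2^i$. Hence $h$ has degree less than $L$, and Lemma~\ref{lem:weight} gives $h\in\mc I$.

Introduce unknown labels $p,r_1,\dots,r_{s+1}$, and write $r_B=\sum_{i\in B}r_i$. For $F\in\mc I$ and $y\in\F^N$, define
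\begin{align}
E_{F,y}(p,r)=\prod_{B\subseteq[s+1]}F(y+r_B,\ y+r_B+p).
\end{align}
It has degree at most $d_0=2^{s+1}L$ in $(y,p,r)$, and degree at most $2^{s+1}$ in the coefficients of $F$. By (F2), we can compute the span of all $E_{F,y}$ in polynomial time.

Multiply this span by all monomials in $(p,r)$ of degree at most $d_1=w+1+2^{w+1}d_0$, and take the span again. Let $J$ be its subspace of functions that depend only on $p$ and have degree at most $w+1$. All degrees are constant, so $J$ is computable in polynomial time. We let $\mc L$ be its set of common zeros.

\emph{Only short strings survive.} We use the $\beta$-coordinates of $p$ and show that $p_A\in J$ whenever $|A|=w+1$. Suppose $p_A=1$, and let the $r_i$ be arbitrary. Draw $y$ uniformly from the $2^{w+1}$ points with $T(y)\subseteq A$. For each $B$, the number
\begin{align}
|T(y+r_B)|-|T(y+r_B+p)|
\end{align}
is a constant plus twice a sum of $w+1$ independent fair bits. The corresponding factor of $E_{h,y}$ therefore vanishes with probability at most $4(2s+1)/L<2^{-s-1}$. By the union bound, one of these points has $E_{h,y}(p,r)=1$.

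List the $2^{w+1}$ polynomials $E_{h,y}$ with $T(y)\subseteq A$ as $E_1,E_2,\dots$. We have shown that $p_A\prod_i(1+E_i)$ vanishes identically. Telescoping the product gives
\begin{align}
p_A=\sum_iE_i\cdot p_A\prod_{i'<i}(1+E_{i'}).
\end{align}
Each multiplier has degree at most $d_1$, so $p_A\in J$. By Lemma~\ref{lem:list}, $\mc L$ is computable and its members have weight at most $w$.

\emph{The required bilinears survive.} Let $p=b_k+b_l$, where $|c^{(1)}_{jk}|,|c^{(1)}_{jl}|\ge\lambda$. We will find $r_1,\dots,r_{s+1}$ for which every $E_{F,y}(p,r)$ vanishes. This implies $p\in\mc L$.

Take $Q=U\alpha_jU^\dagger$, whose terms have odd $\beta$-weight at most $s+1$. Put $z_i=(-1)^{T_i(y)}$. By Eq.~(\ref{eq:coords}), $\psi_{Q,p}(y)$ is $(-1)^{|T(y)|}$ times a complex polynomial
\begin{align}
P(z)=\sum_{|A|\le s+1}P_A\prod_{i\in A}z_i,\qquad |P_{\{k\}}|\ge\lambda^2 .
\end{align}
Choose $A_0$ to maximize $|P_A|(4N)^{|A|}$. Then $|P_{A_0}|\ge\lambda^2(4N)^{-s}$, and
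\begin{align}
\sum_{A\supsetneq A_0}|P_A|\le|P_{A_0}|\sum_{i\ge1}N^i(4N)^{-i}=\tfrac13|P_{A_0}|.
\end{align}
Average $P(z)\prod_{i\in A_0}z_i$ over the variables in $A_0$. The result has modulus at least $\frac23|P_{A_0}|$, whatever the other variables are. Let $r_1,\dots,r_{s+1}$ list the labels $b_i$ with $i\in A_0$, padded with zeros. We conclude that for every $y$ there is a set $B$ with
\begin{align}
|\psi_{Q,p}(y+r_B)|\ge\mu,\qquad \mu=\lambda^2(4N)^{-s-1}. \label{eq:hit}
\end{align}

Now fix $F\in\mc I$, and let $R=\dim\mc P_L$. For each input $x$, let $\eta_x=\Pr[F(y,y')=1\mid x]$. Let $Y'_x$ be the set of $y$ for which $F(y,y')=1$ has probability at most $\sqrt{\eta_x}$ over the outcome $y'$ for $x$. By Markov's inequality, $Y'_x$ misses probability at most $\sqrt{\eta_x}$. The functions $F(y,\cdot)$ with $y\in Y'_x$ are spanned by at most $R$ of them. Their common zero set $Y''_x$ therefore misses probability at most $R\sqrt{\eta_x}$.

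Set $Y_x=Y'_x\cap Y''_x$, so that $F$ vanishes on all of $Y_x\times Y_x$. Define
\begin{align}
e(y)=\sum_{x:\,y\notin Y_x}|\mc A_{yx}|^2 .
\end{align}
For uniform $y$, Eq.~(\ref{eq:occam}) and Jensen's inequality give $\mathbb E_y e(y)\le(R+1)\sqrt\eta$.

If $F(y,y+p)=1$, then no $Y_x$ contains both $y$ and $y+p$. The rows of $\mc A$ are unit vectors, so Eq.~(\ref{eq:ovout}) and the Cauchy--Schwarz inequality give
\begin{align}
|\psi_{Q,p}(y)|\le\sqrt{e(y)}+\sqrt{e(y+p)} .
\end{align}
Combine this with Eq.~(\ref{eq:hit}). If $E_{F,y}(p,r)=1$, then $e\ge\mu^2/4$ at one of the at most $2^{s+2}$ points $y+r_B$ and $y+r_B+p$. By Markov's inequality, the fraction of such $y$ is at most $2^{s+4}(R+1)\sqrt\eta/\mu^2$.

Choose $\eta^{-1}=\poly(n,\lambda^{-1})$ so that this fraction is less than $2^{-d_0}$. Since $E_{F,y}(p,r)$ has degree at most $d_0$ in $y$, (F1) shows that it vanishes for every $y$.
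\end{proof}

The next proof uses the Goldreich--Levin algorithm \cite{GL89,KM}. Suppose that a query at $x\in\F^N$ returns an independent sign with mean $H(x)$. In time $\poly(N,\vartheta^{-1},\log\delta^{-1})$ and with probability at least $1-\delta$, the algorithm returns a list containing every character whose Fourier coefficient in $H$ has modulus at least $\vartheta$. Random answers are allowed because the algorithm only estimates signed averages of products $H(x)H(x')$, for which two independent queries are unbiased.

\begin{proof}[Proof of Lemma~\ref{lem:gens}]
Let $M=(N+1)^{2w+1+s}$ and $\xi=\zeta/(NM+2)$. If $q$ has $\beta$-weight at most $2w+1$, then $U^\dagger\sigma_qU$ has at most $M$ Pauli terms. We split the failure probability among the polynomially many estimates below.

\emph{Expanding one operator.} Given any label $q$, write $Q=U^\dagger\sigma_qU=\sum_rc_r\sigma_r$. By Eq.~(\ref{eq:mean}), the Goldreich--Levin algorithm lists all $r$ with $c_r^2\ge\xi^2/(8M)$. Estimate the listed coefficients on copies of $(U\otimes I)|\Phi\rangle$, so accurately that
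\begin{align}
\sum_{r\text{ listed}}\big(|\hat c_r^2-c_r^2|+(\hat c_r-c_r)^2\big)\le\xi^2/8 .
\end{align}
Form $\hat Q$ from the at most $M$ terms with largest $|\hat c_r|$. Accept $q$ if $\|\hat Q\|_2^2\ge1-\xi^2/2$. Since $\sum_rc_r^2=1$, acceptance implies $\|\hat Q-Q\|_2\le\xi$. If $Q$ has at most $M$ terms, then $q$ is accepted and $\|\hat Q-Q\|\le\sqrt{2M}\,\xi\le\zeta$.

\emph{Choosing a basis.} If $N\le2w+1$, any basis works. If $\mc L$ spans $\F^N$, take a basis from $\mc L$. Otherwise, connectivity implies that $\mc L$ spans exactly the labels of even weight. Choose independent $q_1,\dots,q_{N-1}\in\mc L$.

To find $q_N$, run through all tuples $u_1,\dots,u_{2w+1}$ in which each $u_i$ is a sum of at most $2w+1$ members of $\mc L$. For each tuple, solve the linear system
\begin{align}
[p,q]=\operatorname{majority}_i\,[p,u_i]\quad\text{for all }p\in\mc L. \label{eq:maj}
\end{align}
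There are polynomially many tuples, and each system has at most two solutions $q$.

Some $b_{k_0}$ is among these solutions. Indeed, choose a connected set of $2w+2$ vertices $k_0,\dots,k_{2w+1}$. Then $u_i=b_{k_0}+b_{k_i}$ defines an admissible tuple, and $[p,u_i]=p_{k_0}+p_{k_i}$. Each $p\in\mc L$ has even weight at most $w$, so the majority equals $p_{k_0}=[p,b_{k_0}]$.

Expand all solutions outside the span of $\mc L$. At least one is accepted, namely $b_{k_0}$. Let $q_N$ be any accepted one.

\emph{Spectral error of the last generator.} The label $q_N$ might have large weight, so it needs a separate argument. Write $Q_i=U^\dagger\sigma_{q_i}U$ and $X=Q_N\hat Q_N$. For $i<N$, choose the sign so that $Q_NQ_i\mp Q_iQ_N=0$. Then $\hat Q_NQ_i\mp Q_i\hat Q_N$ has at most $M^2$ Pauli terms and 2-norm at most $2\xi$. Its spectral norm is at most $2M\xi$, which gives $\|Q_iXQ_i-X\|\le2M\xi$.

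The maps $Y\mapsto(Y+Q_iYQ_i)/2$ commute and are contractions in both norms. Applying all $N-1$ of them to $X$ gives an operator $X_0$ with
\begin{align}
\|X-X_0\|\le NM\xi,\qquad\|X_0-I\|_2\le\|X-I\|_2\le\xi .
\end{align}
The operator $U(X_0-I)U^\dagger$ commutes with $N-1$ independent Pauli strings, so it has at most two Pauli terms. Hence $\|X_0-I\|\le\sqrt2\,\xi$, and $\|\hat Q_N-Q_N\|=\|X-I\|\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doped}]
Apply Lemmas~\ref{lem:short} and \ref{lem:gens} with $\zeta=\epsilon/(6N^2)$. Let $W$ swap the system with $n$ ancilla qubits. Then
\begin{align}
U\otimes U^\dagger=W\,\big[(U^\dagger\otimes I)\,W\,(U\otimes I)\big]. \label{eq:sew}
\end{align}
Each single-qubit swap consists of Hadamard gates on the ancilla and three Pauli gates on the system controlled by that ancilla. Each such Pauli gate is a known phase times a product of at most $N$ of the $\sigma_{q_i}$. So the bracket in Eq.~(\ref{eq:sew}) consists of known ancilla gates and at most $3nN$ controlled-$Q_i$ gates,
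\begin{align}
\exp\Big[\frac{i\pi}2|1\rangle\langle1|\otimes(I-Q_i)\Big].
\end{align}
Replacing $Q_i$ by $\hat Q_i$ changes each of these by at most $\pi\zeta/2$, for a total below $\epsilon/2$. Each new exponent is a sum of polynomially many Pauli strings with bounded coefficients. A product formula \cite{Lloyd} implements all of them in polynomial size, with a further error of at most $\epsilon/2$. Discarding the ancillas gives the required channel.
\end{proof}

\end{document}
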